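# Optimal Rates for Joint Likelihood-based Principal Components Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal components regression can be fitted by maximizing a joint normal likelihood for $r$ responses and $p$ predictors. The estimator is known to be consistent when $p/n\to0$, provided that $r$ and the number of components $k$ are fixed, $k$ is known, the population eigenvalues are bounded, and the trace of the sample covariance matrix is consistent. We remove these conditions and find the optimal rate. Our main result is deterministic: in a relative spectral metric, the error of the estimator is controlled by that of the sample covariance matrix, with a universal constant. For sub-Gaussian data this gives the minimax rate $\sqrt{(p+r)/n}$, with no eigengap. If $k\le p/2$, the rate is preserved when $k$ is selected by AIC. For normal data we also find the minimax rate of prediction and show that an information criterion attains it, even when $p$ is proportional to $n$.

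## 1 Introduction

Classical principal components regression (PCR) chooses linear combinations of the predictors without consulting the responses. When the leading eigenvalues are poorly separated from the rest, it can therefore miss directions that the responses would reveal. Ekvall (2020, 2022) proposed to estimate the directions and the regression together, from one likelihood. We study how accurate that estimator is and how few assumptions it needs.

Let $Z_i=[Y_i^\mathsf{T},X_i^\mathsf{T}]^\mathsf{T}\in\mathbb R^{r+p}$, $i=1,\dots,n$, have mean zero. Write $\beta\in\mathbb R^{p\times r}$ for the regression coefficient, $\Sigma=\Omega^{-1}$ for the error covariance matrix, and $\Sigma_X=\Omega_X^{-1}$ for the predictor covariance matrix. The model with $k$ components is the set $\Theta_k$ of $\theta=(\beta,\Omega,\Omega_X)$ such that

$$\beta=U\gamma\quad\text{and}\quad\Sigma_X=\tau(I_p+UDU^\mathsf{T})\tag{1}$$

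for a semi-orthogonal $U\in\mathbb R^{p\times k}$, a diagonal $D\succeq0$, a $\gamma\in\mathbb R^{k\times r}$, and a $\tau>0$. These sets increase with $k$, and $\Theta_p$ is unrestricted. With data matrices $Y$ and $X$, and $S_X=X^\mathsf{T}X/n$, the estimator minimizes

$$g_n(\theta)=-\log|\Omega|+n^{-1}\operatorname{tr}[(Y-X\beta)^\mathsf{T}(Y-X\beta)\Omega]-\log|\Omega_X|+\operatorname{tr}(S_X\Omega_X).\tag{2}$$

Ekvall (2020, Theorem 2.2) proved consistency in $\|\theta\|_M=\max\{\|\beta\|,\|\Omega\|,\|\Omega_X\|\}$, where $\|\cdot\|$ is the spectral norm, for independent sub-Gaussian data with $p/n\to0$. The strongest later result we know of is Ekvall (2022, Theorem 2.2), which replaces the distributional assumptions by spectral norm consistency of the sample covariance matrix. Both theorems require fixed $r$, fixed and known $k$, eigenvalues bounded away from zero and infinity, and $\operatorname{tr}(S_X-\Sigma_{X*})\to0$ in probability, where a star marks the true value. Neither gives a rate.

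We prove a finite-sample bound that needs no trace condition, no eigenvalue bounds, and no restriction on $r$ or $k$ (Theorem 2.1). Its rate is optimal, and it extends to a selected number of components (Theorem 3.1). We then determine the minimax rate of prediction, which can tend to zero although $p/n$ does not (Theorem 4.1).

Much is known about classical PCR in high dimensions. Bing et al. (2021) and Hucker and Wahl (2022) give finite-sample prediction bounds, and Green and Romanov (2024) give exact limits. Drton et al. (2026) study information criteria for the spiked model without responses. In those works the fitted subspace depends on $X$ alone. Here it also depends on $Y$ and has no closed form. Our approach is to compare it with subspaces that differ from it in one direction. The principle that optimality under single exchanges gives spectral bounds comes from rank-revealing factorizations (Gu and Eisenstat, 1996; Damle et al., 2024). Here the incoming direction can be chosen by a dimension count, and no factor depending on the dimension is lost.

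Section 2 contains the main theorem, Section 3 treats selection of $k$, and Section 4 treats prediction. Section 5 discusses limitations.

## 2 Asymptotic results

### 2.1 Consistent estimation

We work with the joint covariance matrix $C(\theta)$ of $Z_i$, which is determined by

$$z^\mathsf{T}C(\theta)z=y^\mathsf{T}\Sigma y+(x+\beta y)^\mathsf{T}\Sigma_X(x+\beta y),\qquad z=[y^\mathsf{T},x^\mathsf{T}]^\mathsf{T}.\tag{3}$$

Put $S=n^{-1}\sum_iZ_iZ_i^\mathsf{T}$, $C_*=C(\theta_*)$, $\hat C=C(\hat\theta)$, and $\epsilon=\sqrt{(p+r)/n}$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. We measure errors in the metric of Thompson (1963),

$$\Delta(A,B)=\min\{\xi\ge0:e^{-\xi}B\preceq A\preceq e^{\xi}B\}.$$

For small values, $\Delta(A,B)$ is equivalent to $\|B^{-1/2}(A-B)B^{-1/2}\|$. By Lemma A.1, $\Delta(\hat C,C_*)$ controls the relative errors of $\hat\Sigma$ and $\hat\Sigma_X$, as well as the prediction loss

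$$L(\hat\beta)=\|\Sigma_{X*}^{1/2}(\hat\beta-\beta_*)\Sigma_*^{-1/2}\|.$$

Two assumptions are used, and only in the second part of the theorem.

**Assumption 1.** The $Z_i$ are independent with mean zero and covariance matrix $C_*$.

**Assumption 2.** For every $i$ and unit vector $v$, $\mathbb E\exp\{(v^\mathsf{T}C_*^{-1/2}Z_i)^2/c^2\}\le2$.

**Theorem 2.1.** *Let $0\le k\le j\le p$ and $\theta_*\in\Theta_k$.*

*(a) For every positive definite $S$, $g_n$ has a minimizer over $\Theta_j$, and every minimizer satisfies*

$$\Delta(\hat C,C_*)\le7\delta,\qquad\text{where }\ \delta=e^{2\Delta(S,C_*)}-1.$$

*(b) Under Assumptions 1 and 2 there is a $K$, depending only on $c$, such that if $t\ge0$ and $n\ge K(p+r+t)$, then with probability at least $1-2e^{-t}$, simultaneously for all $j\ge k$ and all minimizers,*

$$\Delta(\hat C,C_*)\le K\sqrt{(p+r+t)/n}.$$

In part (a), $\theta_*$ can be any point of $\Theta_k$. That part therefore also applies to dependent data, heavy tails, and models that hold only approximately.

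The proof rests on four lemmas. They, and all other results not proved where stated, are proved in Appendix A. Define

$$\psi(x)=x-1-\log x,\qquad\phi(x)=\psi(\min\{x,1\}),\qquad\eta(x)=\psi(e^{-x}).$$

On $[0,\infty)$, $\eta$ is strictly increasing and convex with $\eta(0)=0$, so $\eta(x)+\eta(y)\le\eta(x+y)$. Elementary calculus gives, for $x\ge0$ and $y>0$,

$$\frac{x^2}{2+x}\le\eta(x)\le\frac{x^2}2,\qquad\psi(1+x)\le\eta(x),\qquad\eta(|\log y|)\le\psi(y).\tag{4}$$

Since $g_n=\log|C|+\operatorname{tr}(SC^{-1})$ with $C=C(\theta)$, we may equivalently minimize

$$g_n(\theta)-\log|S|-(p+r)=\sum_i\psi\{\lambda_i(C^{-1}S)\}.\tag{5}$$

Identify $\mathbb R^p$ with the predictor coordinates of $\mathbb R^{r+p}$. For a subspace $\mathcal U\subseteq\mathbb R^p$, let $\mathcal V$ be its orthogonal complement in $\mathbb R^p$ and let $\mathcal H=\mathbb R^r\oplus\mathcal U$. A subspace in a subscript denotes compression; for example, $S_{\mathcal U}=U^\mathsf{T}S_XU$ for an orthonormal basis $U$ of $\mathcal U$. Set $F=F_0+\Pi$, where

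$$F_0(\mathcal U,\tau)=\log\frac{|S_{\mathcal H}|}{|S|}+\frac{\operatorname{tr}S_{\mathcal V}}{\tau}+(\log\tau-1)\dim\mathcal V,\qquad\Pi(\mathcal U,\tau)=\sum_i\phi\{\lambda_i(S_{\mathcal U})/\tau\}.$$

The first lemma profiles the likelihood in the manner of Tipping and Bishop (1999) and Cook et al. (2013). The term $\Pi$ accounts for the constraint $D\succeq0$.

**Lemma 2.2.** *The minimum of (5) over parameters of the form (1), with $\tau$ and $\mathcal U=\operatorname{span}(U)$ given, is $F(\mathcal U,\tau)$. At the unique minimizer, $\beta$ and $\Sigma$ come from least squares regression of $Y$ on $XU$, and $\Sigma_X=(S_{\mathcal U}\vee\tau)\oplus\tau I_{\mathcal V}$, where $\vee\,\tau$ raises eigenvalues below $\tau$ to $\tau$. The minimum $f_j$ of (5) over $\Theta_j$ is attained for every $j$.*

For the next three lemmas, suppose $m=p-k\ge1$. Let $C_0=e^{-\Delta(S,C_*)}C_*$, and let $\mathcal V_*\subseteq\mathbb R^p$ be the $m$-dimensional orthogonal complement of $\operatorname{span}(U_*)$. Multiplying $S$ and $C_*$ by a common scalar multiplies $\hat C$ by that scalar, so we may assume

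$$C_0\preceq S\preceq(1+\delta)C_0,\qquad S_X\succeq I_p,\qquad C_0w=w\ \text{ for }w\in\mathcal V_*.\tag{6}$$

For a unit vector $w\in\mathcal U$, let $\mathcal U\ominus w$ be its orthogonal complement in $\mathcal U$. Cramer's rule shows that the cost of deleting $w$ is

$$b(w;\mathcal U,\tau):=F_0(\mathcal U\ominus w,\tau)-F_0(\mathcal U,\tau)=\log(w^\mathsf{T}S_{\mathcal H}^{-1}w)+\frac{w^\mathsf{T}Sw}{\tau}+\log\tau-1.\tag{7}$$

Directions in $\mathcal V_*$ are cheap to delete, whatever else $\mathcal U$ contains.

**Lemma 2.3.** *For $\tau\ge1$ and a unit vector $w\in\mathcal U$,*

$$b(w;\mathcal U,\tau)-\eta(\log\tau)\le F(\mathcal U\ominus w,\tau)-F(\mathcal U,\tau)\le b(w;\mathcal U,\tau).$$

*If also $w\in\mathcal V_*$, then $b(w;\mathcal U,\tau)\le\max\{\eta(\delta),\eta(\log\tau)\}$.*

In the last two lemmas, $(\hat{\mathcal U},\hat\tau)$ corresponds to a minimizer over $\Theta_j$, for any $j<p$.

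**Lemma 2.4.** *We have $f_k\le m\eta(\delta)$ and $\hat\tau\ge1$. If $f_j\le m\eta(\xi)$ for some $\xi\ge\delta$, then $\hat\tau\le e^{2\xi}$.*

**Lemma 2.5.** *If $\hat\tau\le e^{2\xi}$ and $b(v;\hat{\mathcal U}\oplus v,\hat\tau)\le2\eta(2\xi)$ for every unit vector $v\in\hat{\mathcal V}$, then $\Delta(\hat C,S)\le6\xi$.*

*Proof of Theorem 2.1.* Existence is in Lemma 2.2. Note that $\Delta(S,C_*)\le\delta/2$. If $j=p$, then $\hat C=S$ and (a) follows. Suppose $j<p$. Since $f_j\le f_k$, Lemma 2.4 gives $1\le\hat\tau\le e^{2\delta}$.

Take any unit vector $v\in\hat{\mathcal V}$ and put $\mathcal U'=\hat{\mathcal U}\oplus v$. Because $\dim\mathcal U'+\dim\mathcal V_*=j+1+p-k>p$, there is a unit vector $w\in\mathcal U'\cap\mathcal V_*$. The subspace $\mathcal U'\ominus w$ has dimension $j$, so it fits no better than $\hat{\mathcal U}=\mathcal U'\ominus v$. By Lemma 2.3,

$$\begin{aligned}b(v;\mathcal U',\hat\tau)-\eta(2\delta)&\le F(\hat{\mathcal U},\hat\tau)-F(\mathcal U',\hat\tau)\\&\le F(\mathcal U'\ominus w,\hat\tau)-F(\mathcal U',\hat\tau)\le\eta(2\delta).\end{aligned}$$

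Lemma 2.5 now gives $\Delta(\hat C,S)\le6\delta$, and the triangle inequality proves (a).

For (b), the vectors $C_*^{-1/2}Z_i$ are independent, centered, isotropic, and sub-Gaussian. By Vershynin (2018, Theorem 4.6.1), with probability at least $1-2e^{-t}$,

$$\|C_*^{-1/2}SC_*^{-1/2}-I\|\le K'\max(x,x^2),\qquad x=\sqrt{(p+r+t)/n},$$

where $K'$ depends only on $c$. For large enough $K$ the right side is at most $1/2$. Then $S\succ0$, $\delta$ is at most a constant times $x$, and (a) applies. □

In the norm of the earlier theorems, the result reads as follows.

**Corollary 2.1.** *Suppose $\theta_*\in\Theta_k$, the eigenvalues of $C_*$ lie in $[1/c,c]$, and $\|S-C_*\|\le1/(2c)$. Then every minimizer over $\Theta_j$, $j\ge k$, satisfies $\|\hat\theta-\theta_*\|_M\le K\|S-C_*\|$, where $K$ depends only on $c$.*

This contains the consistency theorems of Ekvall (2020, 2022). The later paper uses a dense subset of $\Theta_k$, so its minimizers are among ours. The next result shows that the rate is optimal, and that $(p+r)/n\to0$ is necessary for uniform consistency.

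**Proposition 2.6.** *There is a universal $c_1>0$ with the following property. For $1\le k\le p$ and any estimator $\check\beta$, there is a $\theta_*\in\Theta_k$ with $\Sigma_*=I_r$, $\Sigma_{X*}=I_p$, and $\|\beta_*\|\le1$ such that, for independent normal observations,*

$$\mathsf P(\|\check\beta-\beta_*\|\ge c_1\min\{\epsilon,1\})\ge1/4.$$

### 2.2 Inconsistent trace

The trace condition is not implied by the other assumptions of Ekvall (2020). Let $X_i$ be $\sqrt{a_i}$ times a vector of independent random signs, where $a_i$ is independent of the signs and uniform on $\{1/2,3/2\}$. Let $Y_i$ be an independent standard normal variable. Then $C_*=I$, Assumptions 1 and 2 hold, and

$$\operatorname{tr}(S_X-\Sigma_{X*})=\frac pn\sum_{i=1}^n(a_i-1).$$

If $p=\lfloor n^{2/3}\rfloor$, the absolute value of this quantity diverges in probability, by the central limit theorem. Thus $g_n$ fails to concentrate around its expectation even at $\theta_*$, and the earlier method of proof is unavailable. Theorem 2.1 still gives the rate $n^{-1/6}$.

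### 2.3 More predictors than observations

Ekvall (2020, Section 6) suggested that a penalty might extend the method to $p>n$. Adding a multiple of $\operatorname{tr}(\beta\Omega\beta^\mathsf{T}+\Omega_X)$ to $g_n$ amounts to adding that multiple of $I_p$ to $S_X$, so Theorem 2.1(a) covers this penalty too.

**Corollary 2.2.** *Let the $Z_i$ be independent $\mathcal N(0,C_*)$, with $\theta_*\in\Theta_k$ and $D_*\succeq dI_k$, $d\ge0$. Let $\hat\theta$ minimize the penalized objective over $\Theta_k$, and write the penalty weight as $\mu\tau_*$, $\mu\ge0$. There is a universal $K$ such that, if $t\ge1$ and $x=\{k+r+p/(1+\mu)+t\}/n\le1/K$, then with probability at least $1-e^{-t}$,*

$$L(\hat\beta)\le K\{1+L(0)\}\left(\sqrt x+\frac{\mu}{1+d}\right).$$

If the signal-to-noise ratio $L(0)$ is bounded, prediction is thus consistent whenever $(k+r)/n\to0$ and $p/n\ll\mu\ll d$.

## 3 Selecting k

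The number of parameters in $\Theta_j$ is $N(j)=r(r+1)/2+j\{r+1+p-(j+1)/2\}+1$ for $j<p$, and one less than this expression for $j=p$ (Ekvall, 2020, Proposition 3.1). Hence

$$r+p-j\le N(j)-N(j-1)\le r+p.\tag{8}$$

For $\rho>0$, let $\hat k$ minimize $n\min_{\Theta_j}g_n+\rho N(j)$ over $j=0,\dots,p$. AIC has $\rho=2$ and BIC has $\rho=\log n$. Components can be arbitrarily weak in our setting, so $\hat k$ need not equal $k$. The fit is accurate regardless.

**Theorem 3.1.** *Let $S\succ0$, $k\le p/2$, and $\theta_*\in\Theta_k$. Let $\delta$ be as in Theorem 2.1 and $\pi=\rho\epsilon^2$. Every minimizer of $g_n$ over $\Theta_{\hat k}$ satisfies*

$$\Delta(\hat C,C_*)\le7(\delta+\pi+\sqrt{2\pi}).$$

*Moreover, $\hat k\le k$ if $\pi>8\delta^2$.*

Under Assumptions 1 and 2, AIC therefore attains the optimal rate $\epsilon$ as $\epsilon\to0$. BIC attains $\epsilon\sqrt{\log n}$ whenever this tends to zero.

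## 4 Prediction

Ordinary least squares also has $L$ of order $\epsilon$. To see what dimension reduction gains, we must account for the sizes of the spikes and the coefficient. For $d\ge0$ and $s>0$, let $\Theta_k(d,s)$ consist of the parameters with a representation (1) in which

$$D\succeq dI_k\quad\text{and}\quad\sqrt\tau\,\|\beta\Sigma^{-1/2}\|\le s.$$

With $h=d^2/(1+d)$ and the convention $1/0=\infty$, define

$$R=\sqrt{\frac{k+r}n}+\min\left\{\epsilon,\ s,\ \frac{\epsilon s}{\sqrt h}\right\}.$$

**Theorem 4.1.** *Let the $Z_i$ be independent $\mathcal N(0,C_*)$, let $1\le k<p$, and suppose $\epsilon\le\alpha<1$.*

*(a) There is a $\rho_0$ depending only on $\alpha$, and for each $\rho\ge\rho_0$ a $K$ depending only on $\alpha$ and $\rho$, such that for all $\theta_*\in\Theta_k(d,s)$ and $t\ge0$,*

$$\mathsf P\left\{L(\hat\beta)>K\big(R+\sqrt{t/n}\big)\right\}\le e^{-t}+2e^{-(1-\alpha)^2(p+r)/2}$$

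*in each of two cases: (i) $\hat k$ components are fitted and $k\le p/2$; (ii) $k$ components are fitted and $\max(d,s)\ge K\epsilon$.*

*(b) There is a universal $c_2>0$ such that every estimator $\check\beta$ has $\mathsf P\{L(\check\beta)\ge c_2R\}\ge1/4$ for some $\theta_*\in\Theta_k(d,s)$.*

Once $p+r$ exceeds a constant depending on $\alpha$, the two parts match. The estimator in case (i) is then minimax up to a constant factor, without knowledge of $k$, $d$, or $s$. For example, suppose $p/n$ has a limit in $(0,1)$, $(k+r)/n\to0$, $s$ is bounded, and $d\to\infty$, however slowly. Then $L(\hat\beta)\to0$ in probability, while least squares is inconsistent.

Classical PCR does not attain $R$ either. If $D_*=0$, its subspace is uniformly distributed. With $r=\tau_*=\Sigma_*=1$ and $\|\beta_*\|=s$, it therefore has $\mathbb EL^2\ge s^2(1-k/p)$ for every $n$, whereas $R\le2\epsilon$.

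## 5 Discussion

The joint likelihood estimator inherits the relative spectral accuracy of the sample covariance matrix, whatever the dimensions and the population spectrum. With a suitably selected number of components it also predicts at the minimax rate.

Our results, like the earlier ones, concern global minimizers, and we do not show that a descent algorithm finds one. We have not optimized the constant 7, and we do not claim that Corollary 2.2 is sharp. Two questions about Theorem 4.1 remain open. One is whether $\rho=2$ suffices in case (i). The other is whether the estimator with exactly $k$ components attains $R$ when both $d$ and $s$ are small compared with $\epsilon$; there we prove only the bound of order $\epsilon$.

## A Proofs

We write $P_A$ for the orthogonal projection onto the column space of $A$, and $Q_A=I-P_A$.

**Lemma A.1.** *If $\Delta\{C(\theta),C_*\}\le\xi$, then $\Delta(\Sigma_X,\Sigma_{X*})\le\xi$, $\Delta(\Sigma,\Sigma_*)\le\xi$, and $L(\beta)\le e^\xi\sinh\xi$.*

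*Proof.* Setting $y=0$ in (3) gives the first claim, and minimizing (3) over $x$ gives the second. In the coordinates $\Sigma_*^{1/2}y$ and $\Sigma_{X*}^{1/2}(x+\beta_*y)$, the quadratic form of $C_*$ has matrix $I$. That of $C(\theta)$ has a matrix $T$ with spectrum in $[e^{-\xi},e^\xi]$ and

$$T_{XX}^{-1}T_{XY}=\Sigma_{X*}^{1/2}(\beta-\beta_*)\Sigma_*^{-1/2}.$$

Now use $\|T_{XX}^{-1}\|\le e^\xi$ and $\|T_{XY}\|\le\|T-(\cosh\xi)I\|\le\sinh\xi$. □

*Proof of Lemma 2.2.* Given $(\mathcal U,\tau)$, the first two terms of (2) are uniquely minimized by least squares, with value $\log|S_{\mathcal H}|-\log|S_{\mathcal U}|+r$. Write $\Omega_X=A\oplus\tau^{-1}I_{\mathcal V}$, where $0\prec A\preceq\tau^{-1}I$. The other two terms equal

$$-\log|A|+\operatorname{tr}(S_{\mathcal U}A)+\dim\mathcal V\log\tau+\operatorname{tr}S_{\mathcal V}/\tau,$$

which is strictly convex in $A$. At $A_0=(S_{\mathcal U}\vee\tau)^{-1}$, its derivative toward any feasible $A$ is $\operatorname{tr}[(\tau I-S_{\mathcal U})_+(\tau^{-1}I-A)]\ge0$, where $+$ denotes the positive part. So $A_0$ is the unique minimizer, and

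$$-\log|A_0|+\operatorname{tr}(S_{\mathcal U}A_0)=\log|S_{\mathcal U}|+\dim\mathcal U+\Pi(\mathcal U,\tau).$$

Adding the terms gives $F$.

The right side of (5) has compact sublevel sets in the positive definite cone. It remains to see that $C(\Theta_j)$ is closed in that cone, which is trivial for $j=p$. For $j<p$, its elements are the matrices $C_{\mathcal H}\oplus\tau I_{\mathcal V}\succ0$ with $\dim\mathcal U=j$ and $C_{\mathcal U}\succeq\tau I$. This form is preserved in limits, because $\tau=\lambda_{\min}(\Sigma_X)$ is continuous and the $j$-dimensional subspaces form a compact set. □

*Proof of Lemma 2.3.* The eigenvalues of $S_{\mathcal U\ominus w}$ interlace those of $S_{\mathcal U}$, and $\phi$ is nonnegative and nonincreasing. Hence

$$0\le\Pi(\mathcal U,\tau)-\Pi(\mathcal U\ominus w,\tau)\le\phi\{\lambda_{\min}(S_{\mathcal U})/\tau\}\le\phi(1/\tau)=\eta(\log\tau),$$

which proves the first claim.

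Let $w\in\mathcal U\cap\mathcal V_*$, $\kappa=1+\delta$, and $A=(C_0)_{\mathcal H}$. By (6), $Aw=w$, and $T=A^{-1/2}S_{\mathcal H}A^{-1/2}$ has spectrum in $[1,\kappa]$. Put $x=w^\mathsf{T}Sw=w^\mathsf{T}Tw\in[1,\kappa]$. Bounding the reciprocal by its chord, as in the proof of the Kantorovich inequality,

$$w^\mathsf{T}S_{\mathcal H}^{-1}w=w^\mathsf{T}T^{-1}w\le(1+\kappa-x)/\kappa.$$

Thus $b(w;\mathcal U,\tau)$ is at most

$$\bar b(x,\tau)=\log\{(1+\kappa-x)/\kappa\}+x/\tau+\log\tau-1,$$

whose derivative in $x$ is $1/\tau-1/(1+\kappa-x)$. For $\tau=1$ this derivative is nonnegative, so $\bar b(x,1)\le\bar b(\kappa,1)=\psi(1+\delta)\le\eta(\delta)$. For $\tau\ge\kappa$ it is nonpositive, so $\bar b(x,\tau)\le\bar b(1,\tau)=\eta(\log\tau)$. For $1\le\tau\le\kappa$, convexity in $\log\tau$ gives $\bar b(x,\tau)\le\max\{\eta(\delta),\eta(\log\kappa)\}=\eta(\delta)$. □

*Proof of Lemma 2.4.* We have $F(\mathbb R^p,1)=0$. Deleting the vectors of an orthonormal basis of $\mathcal V_*$ one at a time, Lemma 2.3 gives $f_k\le m\eta(\delta)$.

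For $\tau\le1$ we have $\Pi(\hat{\mathcal U},\tau)=0$. On that range $F_0(\hat{\mathcal U},\tau)$ is strictly decreasing, since $\operatorname{tr}S_{\hat{\mathcal V}}\ge\dim\hat{\mathcal V}\ge1$. So $\hat\tau\ge1$.

For the last claim we may assume $\hat\tau>1+\delta$. Every unit vector $w\in\mathcal V_*$ has $w^\mathsf{T}Sw\le1+\delta$ and $w^\mathsf{T}\hat Cw\ge\hat\tau$. By the Courant–Fischer theorem, at least $m$ eigenvalues of $\hat C^{-1}S$ are at most $(1+\delta)/\hat\tau$. Then (5) gives

$$m\,\eta\big(\log\{\hat\tau/(1+\delta)\}\big)\le f_j\le m\eta(\xi),$$

so $\hat\tau\le(1+\delta)e^\xi\le e^{2\xi}$. □

*Proof of Lemma 2.5.* Let $\bar C=S_{\hat{\mathcal H}}\oplus\hat\tau I_{\hat{\mathcal V}}$. For a unit vector $v\in\hat{\mathcal V}$, put $\mathcal H'=\hat{\mathcal H}\oplus v$. Computing a trace and a determinant, and using (7),

$$\sum_i\psi\{\lambda_i(\bar C_{\mathcal H'}^{-1}S_{\mathcal H'})\}=\frac{v^\mathsf{T}Sv}{\hat\tau}-1+\log\frac{\hat\tau|S_{\hat{\mathcal H}}|}{|S_{\mathcal H'}|}=b(v;\hat{\mathcal U}\oplus v,\hat\tau)\le\eta(4\xi).$$

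The summands are nonnegative, so by (4) all these eigenvalues lie in $[e^{-4\xi},e^{4\xi}]$. Hence so does $z^\mathsf{T}Sz/z^\mathsf{T}\bar Cz$ for nonzero $z\in\mathcal H'$. Every $z\in\mathbb R^{r+p}$ belongs to such an $\mathcal H'$, and therefore $\Delta(\bar C,S)\le4\xi$.

By Lemma 2.2, $\hat C$ and $\bar C$ have the same $\beta$ and $\Sigma$. Since $S_{\hat{\mathcal U}}\succeq I$ and $\hat\tau\ge1$, we have $S_{\hat{\mathcal U}}\preceq S_{\hat{\mathcal U}}\vee\hat\tau\preceq\hat\tau S_{\hat{\mathcal U}}$. Now (3) gives $\bar C\preceq\hat C\preceq\hat\tau\bar C$, so $\Delta(\hat C,\bar C)\le2\xi$. □

*Proof of Corollary 2.1.* We have $\Delta(S,C_*)\le2c\|S-C_*\|\le1$. Apply Theorem 2.1(a) and Lemma A.1, noting that the eigenvalues of $\Sigma_*$ and $\Sigma_{X*}$ lie in $[1/c,c]$ and that $\Delta$ is unchanged when both arguments are inverted. □

*Proof of Corollary 2.2.* Let $J=0\oplus\mu\tau_*I_p$. The penalized objective is $g_n$ with $S+J$ in place of $S$, and $C_\mu=C_*+J$ belongs to $C(\Theta_k)$. The vectors $C_\mu^{-1/2}Z_i$ have a covariance matrix $A\preceq I$ with $\operatorname{tr}A\le k+r+p/(1+\mu)$.

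For such normal vectors, if $t\ge1$ and $\operatorname{tr}A+t\le n$, the sample covariance matrix is within a universal constant times $\sqrt{(\operatorname{tr}A+t)/n}$ of $A$ in spectral norm, with probability at least $1-e^{-t}$ (Koltchinskii and Lounici, 2017, Theorem 9). So $\Delta(S+J,C_\mu)$ is at most a constant times $\sqrt x$. By Theorem 2.1(a), so is $\Delta(\hat C,C_\mu)$.

The parameters of $C_\mu$ satisfy $\Sigma_{X\mu}\succeq\Sigma_{X*}$ and $\Sigma_\mu\preceq\operatorname{cov}(Y_i)\preceq\{1+L(0)^2\}\Sigma_*$. Lemma A.1, with $C_\mu$ in place of $C_*$, gives

$$\|\Sigma_{X*}^{1/2}(\hat\beta-\beta_\mu)\Sigma_*^{-1/2}\|\le K\{1+L(0)\}\sqrt x.$$

Finally, $\beta_*-\beta_\mu=\mu\tau_*(\Sigma_{X*}+\mu\tau_*I)^{-1}\beta_*$, so $L(\beta_\mu)\le L(0)\mu/(1+d)$. □

*Proof of Theorem 3.1.* Normalize as in (6) and put $\xi=\delta+\pi+\sqrt{2\pi}$. By (4), $\eta(\pi+\sqrt{2\pi})\ge\pi$, so $\eta(\xi)\ge\eta(\delta)+\pi$. If $\hat k\ge k$, Theorem 2.1 applies. If $j=\hat k<k$, then (8) and $k\le m$ give

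$$f_j\le f_k+(k-j)\pi\le m\eta(\xi).$$

Hence $1\le\hat\tau\le e^{2\xi}$ by Lemma 2.4. For a unit vector $v\in\hat{\mathcal V}$, we also have $f_j\le f_{j+1}+\pi\le F(\hat{\mathcal U}\oplus v,\hat\tau)+\pi$. By Lemma 2.3,

$$b(v;\hat{\mathcal U}\oplus v,\hat\tau)\le\pi+\eta(2\xi)\le2\eta(2\xi).$$

Lemma 2.5 and the triangle inequality give the first claim.

For each $j>k$ there is a minimizing pair with $1\le\hat\tau\le e^{2\delta}$; for $j=p$, take $(\mathbb R^p,1)$. Its subspace contains a unit vector of $\mathcal V_*$. Deleting that vector shows $f_{j-1}\le f_j+\eta(2\delta)$, and so $f_k-f_j\le2(j-k)\delta^2$. By (8),

$$N(j)-N(k)\ge(j-k)\{r+p-(k+1+j)/2\}\ge(j-k)(p+r)/4.$$

If $\pi>8\delta^2$, the criterion is therefore strictly smaller at $k$ than at $j$. □

*Proof of Theorem 4.1(a).* Rescaling the predictors by a scalar and transforming the responses by an invertible matrix preserves each $\Theta_j$, as well as $L$, $d$, and $s$, and shifts $g_n$ by a constant. So in place of (6) we may assume $\tau_*=1$ and $\Sigma_*=I_r$. Then $\|\beta_*\|\le s$, and $E=Y-X\beta_*$ is a standard normal matrix independent of $X$.

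Below, $\lesssim$ hides constants depending only on $\alpha$, while $K,K_1,K_2,\ldots\ge1$ may also depend on $\rho$. We choose three further constants in order: $M$ and then $\rho_0$, both depending only on $\alpha$, and last a small $c_0\le1$ depending on $\alpha$ and $\rho$.

*Step 1: preliminary bounds.* Let $\tilde U$ contain $k$ leading orthonormal eigenvectors of $S_X$, let $\tilde V$ contain the others, and put $\tilde\Lambda=\tilde V^\mathsf{T}S_X\tilde V$. For an $l_1\times l_2$ standard normal matrix with $l_1\ge l_2$, the largest singular value exceeds $\sqrt{l_1}+\sqrt{l_2}+x$ with probability at most $e^{-x^2/2}$. The same bound holds for the smallest falling below $\sqrt{l_1}-\sqrt{l_2}-x$ (Davidson and Szarek, 2001, Theorem II.13).

Apply this to $[Y,X]C_*^{-1/2}$ with $x=(1-\alpha)\sqrt{p+r}$, noting that $(2-\alpha)\alpha<1$. Apply it also, conditionally on $X$, to the $k\times r$ matrix of coordinates of $P_{X\tilde U}E$. Outside an event of the stated probability,

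$$\Delta(S,C_*)\lesssim\epsilon,\qquad\nu:=\|P_{X\tilde U}E\|/\sqrt n\lesssim\sqrt{(k+r+t)/n}.$$

We assume these bounds from now on. Then $\delta\lesssim\epsilon$. For $\rho_0$ large enough, Theorems 2.1 and 3.1 show that the fitted dimension $j$ is at most $k$ and that $\Delta(\hat C,C_*)\le K_1\epsilon$. Since $\hat\tau=\lambda_{\min}(\hat\Sigma_X)$, Lemma A.1 gives

$$L(\hat\beta)\le K\epsilon,\qquad\Delta(\hat\Sigma_X/\hat\tau,\Sigma_{X*})\le2K_1\epsilon,\qquad\hat\tau+\|(\Sigma_{X*})_{\hat{\mathcal V}}\|+\|S_{\hat{\mathcal V}}\|\le K.\tag{9}$$

The matrix $S$ is $C(\theta)$ at the unrestricted least squares fit, and $\hat\Sigma\succeq Y^\mathsf{T}Q_XY/n$. Lemma A.1 applied to $S$ therefore gives

$$\|P_XE\|/\sqrt n\lesssim\epsilon,\qquad\|\hat\Omega\|\lesssim1,\qquad\|\tilde\Lambda\|\le e^{\Delta(S,C_*)}\lesssim1.\tag{10}$$

In the present units Lemma 2.4 says $\hat\tau\ge e^{-\Delta(S,C_*)}$, so also $\|\tilde\Lambda\|\le(1+\delta)\hat\tau$.

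*Step 2: bias.* Let $\hat U$ and $\hat V$ be orthonormal bases of $\hat{\mathcal U}$ and $\hat{\mathcal V}$. By (9), $\Sigma_{X*}-\hat\Sigma_X/\hat\tau=\Sigma_{X*}^{1/2}T\Sigma_{X*}^{1/2}$ with $\|T\|\le K\epsilon$. Multiplying by $\hat V^\mathsf{T}$ and $U_*$,

$$\hat V^\mathsf{T}U_*D_*=\hat V^\mathsf{T}\Sigma_{X*}^{1/2}TU_*(I+D_*)^{1/2}.$$

Thus $\|\hat V^\mathsf{T}U_*\|\le\min(1,K\epsilon/\sqrt h)$. With $\zeta=s\min(1,\epsilon/\sqrt h)$, it follows that

$$B:=\|Q_{X\hat U}X\beta_*\|/\sqrt n\le\|S_{\hat{\mathcal V}}\|^{1/2}\|\hat V^\mathsf{T}\beta_*\|\le K_2\zeta.$$

The minimum in $R$ is $\min(\epsilon,\zeta)$. If $\zeta\ge c_0\epsilon$, the theorem follows from (9). So assume $\zeta<c_0\epsilon$, with $c_0\le1/K_2$; then $B\le\epsilon$. It remains to prove $L(\hat\beta)\le K(\nu+\zeta)$. If $j=0$, then $L(\hat\beta)\lesssim B$, so assume $j\ge1$.

*Step 3: the fitted spikes are separated from $\hat\tau$.* Let $\lambda=\lambda_{\min}(S_{\hat{\mathcal U}})$ and $\hat d=\max(\lambda/\hat\tau-1,0)$. As $j\le k$, (9) gives $1+\hat d=\lambda_j(\hat\Sigma_X)/\hat\tau\ge e^{-2K_1\epsilon}(1+d)$. Hence

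$$d\le K_3(\hat d+\epsilon).\tag{11}$$

We claim that $\hat d\ge M\epsilon$. Suppose not. Then $\sqrt h\le d\le K_4\epsilon$, and so $s\le K_4\zeta<K_4c_0\epsilon$. This contradicts the hypothesis of case (ii) if the constant there exceeds $K_4$.

In case (i), let $u\in\hat{\mathcal U}$ be a unit eigenvector of $S_{\hat{\mathcal U}}$ for $\lambda$. Define the unit vector $z=Xu/\sqrt{n\lambda}$, and put $y=Y^\mathsf{T}z/\sqrt n=\sqrt\lambda\,\hat\beta^\mathsf{T}u$. Block inversion gives $u^\mathsf{T}S_{\hat{\mathcal H}}^{-1}u=(1+y^\mathsf{T}\hat\Omega y)/\lambda$. Deleting $u$ lowers $\Pi$ by exactly $\phi(\lambda/\hat\tau)$. So (7) yields

$$f_{j-1}-f_j\le\psi(1+\hat d)+\log(1+y^\mathsf{T}\hat\Omega y).$$

Splitting $X^\mathsf{T}z$ along $\hat{\mathcal U}$ and $\hat{\mathcal V}$, and using $\lambda\le(1+M)\hat\tau$, we get $\|X^\mathsf{T}z\|^2/n\le\lambda+\|S_{\hat{\mathcal V}}\|\le K$. Therefore $\|y\|\le\|P_XE\|/\sqrt n+Ks\lesssim\epsilon$ if $c_0$ is small enough. With (10), this shows $f_{j-1}-f_j\lesssim(M^2+1)\epsilon^2$.

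On the other hand, $j=\hat k\le p/2$ and (8) give $f_{j-1}-f_j\ge\rho\epsilon^2/2$. This is a contradiction for a large enough $\rho_0$, depending only on $\alpha$ and $M$.

*Step 4: comparison with the sample principal components.* Take $M\ge1$ so large that $M\epsilon\ge2\delta$. By Step 3 and Lemma 2.2, $\hat\Lambda:=\hat U^\mathsf{T}S_X\hat U=\hat U^\mathsf{T}\hat\Sigma_X\hat U$. Put $G=X^\mathsf{T}(Y-X\hat\beta)/n$, so that $\hat U^\mathsf{T}G=0$.

For skew-symmetric $A$, the path $x\mapsto(e^{xA}\hat\beta,\hat\Omega,e^{xA}\hat\Omega_Xe^{-xA})$ stays in $\Theta_j$. The derivative of $g_n$ along it at zero is $2\operatorname{tr}(A^\mathsf{T}H)$, where $H=S_X\hat\Omega_X-G\hat\Omega\hat\beta^\mathsf{T}$. This vanishes for all such $A$, so $H$ is symmetric. The identity $\hat V^\mathsf{T}H\hat U=\hat V^\mathsf{T}H^\mathsf{T}\hat U$ can be written

$$S_X\hat U-\hat U\hat\Lambda=-G\hat\Omega\hat\beta^\mathsf{T}\hat U(\hat\tau^{-1}I-\hat\Lambda^{-1})^{-1}.$$

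We now argue as in Davis and Kahan (1970). Multiply by $\tilde V^\mathsf{T}$ and set $W=\tilde V^\mathsf{T}\hat U$. The left side becomes $\tilde\Lambda W-W\hat\Lambda$, whose norm is at least $\hat\tau(\hat d-\delta)\|W\|\ge\hat\tau\hat d\|W\|/2$. On the right side, the last factor has norm $\hat\tau(1+\hat d)/\hat d$. Also, since $P_X(Y-X\hat\beta)=Q_{X\hat U}(X\beta_*+P_XE)$,

$$\|\tilde V^\mathsf{T}G\|\le\|\tilde\Lambda\|^{1/2}(B+\|P_XE\|/\sqrt n)\lesssim\epsilon.$$

Put $\hat h=\hat d^2/(1+\hat d)$. Using (10) and $\|\hat\beta\|\le s+L(\hat\beta)$, we obtain

$$\|W\|\lesssim\epsilon\{s+L(\hat\beta)\}/\hat h.\tag{12}$$

*Step 5: conclusion.* We have $P_X=P_{X\tilde U}+P_{X\tilde V}$ and $P_{X\tilde V}X\hat U=X\tilde VW$. As $\|\tilde\Lambda\|\le\lambda_{\min}(\hat\Lambda)$, it follows that $\|P_{X\tilde V}P_{X\hat U}\|\le\|W\|$. Hence $\|P_{X\hat U}E\|\le\|P_{X\tilde U}E\|+\|W\|\|P_XE\|$. Since $X(\hat\beta-\beta_*)=P_{X\hat U}E-Q_{X\hat U}X\beta_*$, (10) and (12) give

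$$L(\hat\beta)\lesssim\frac{\|X(\hat\beta-\beta_*)\|}{\sqrt n}\lesssim B+\nu+\frac{\epsilon^2}{\hat h}\{s+L(\hat\beta)\}.$$

The hidden constant does not depend on $M$, and $\epsilon^2/\hat h\le2/M$. We fix $M$ large enough to absorb the last occurrence of $L(\hat\beta)$ into the left side. By (11), $d\le2K_3\hat d$, so $h\le4K_3^2\hat h$. Therefore $s\epsilon^2/\hat h\le Ks\min(1,\epsilon^2/h)\le K\zeta$, and $L(\hat\beta)\le K(\nu+\zeta)$. □

The lower bounds use the standard Fano method (Yu, 1997). For its use in spiked models, where the quantity $h$ also appears, see Cai et al. (2013).

**Lemma A.2.** *Let $\theta_z$ be indexed by the unit ball of $\mathbb R^l$. Suppose the Kullback–Leibler divergences between the corresponding laws of the sample are at most $l/3$, and $\|\beta_z-\beta_{z'}\|_\circ\ge\omega\|z-z'\|$ for some norm $\|\cdot\|_\circ$. Then every estimator has $\mathsf P_z(\|\check\beta-\beta_z\|_\circ\ge\omega/8)\ge1/4$ for some $z$.*

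*Proof.* A maximal $1/4$-separated subset of the ball has at least $4^l$ points, by comparing volumes. By Fano's inequality, every test among them has average error probability at least $1-(l/3+\log2)/(l\log4)\ge1/4$. An estimate with error below $\omega/8$ identifies the point. □

For normal models with $\Sigma=I_r$, the divergence per observation between $\theta$ and $\theta'$ is that between the predictor distributions plus $\|\Sigma_X^{1/2}(\beta-\beta')\|_F^2/2$. Below, $e_i$ denotes a coordinate vector.

*Proof of Proposition 2.6.* Let $l=\max(p,r)$ and $\omega^2=\min\{1,l/(6n)\}$. Take $\beta_z=\omega ze_1^\mathsf{T}$ if $p\ge r$, and $\beta_z=\omega e_1z^\mathsf{T}$ otherwise. These have rank at most one, so (1) holds with $D=0$ and $\tau=1$. The divergences are at most $2n\omega^2\le l/3$, and Lemma A.2 applies. □

*Proof of Theorem 4.1(b).* Take $\tau=1$ and $\Sigma=I_r$ throughout. First let $l=\max(k,r)$, $\omega^2=l/(6n)$, $U=[e_1,\dots,e_k]$, and $D=(\lambda-1)I_k$ with $\lambda\ge\max(1+d,\omega^2/s^2)$. Let $\beta_z$ be $\omega\lambda^{-1/2}Uze_1^\mathsf{T}$ if $k\ge r$, and $\omega\lambda^{-1/2}e_1z^\mathsf{T}$ otherwise. The divergences are at most $l/3$. Lemma A.2, with the norm defining $L$, gives a lower bound of order $\sqrt{(k+r)/n}$. This suffices if $m=p-k<k+r$, because then $\epsilon\le\sqrt{2(k+r)/n}$.

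Suppose $m\ge k+r$, so that $\epsilon^2/2\le m/n\le1$. For $z$ in the unit ball of $\mathbb R^m$, let

$$u_z=\big[\sqrt{1-\omega^2\|z\|^2},\,0_{k-1}^\mathsf{T},\,\omega z^\mathsf{T}\big]^\mathsf{T},\qquad\omega^2=\frac1{36}\min\left\{1,\frac{m}{n(h+s^2)}\right\}.$$

Take $U_z=[u_z,e_2,\dots,e_k]$, $D=dI_k$, and $\beta_z=su_ze_1^\mathsf{T}$. The distance $x=\|u_z-u_{z'}\|$ lies between $\omega\|z-z'\|$ and $3\omega$. Since $d\le1+h$, we have $dx^2\le1/2$. The divergence per observation is

$$\frac h2\{1-(u_z^\mathsf{T}u_{z'})^2\}+\frac{s^2}2\left(x^2+\frac{dx^4}4\right)\le(h+s^2)x^2\le\frac m{4n}.$$

As $L(\check\beta)\ge\|\check\beta-\beta_*\|$, Lemma A.2 gives the lower bound $s\omega/8$. This is at least a universal constant times $\min(\epsilon,s,\epsilon s/\sqrt h)$. The larger of the two lower bounds is at least a universal constant times $R$. □

## References

Bing, X., Bunea, F., Strimas-Mackey, S., and Wegkamp, M. (2021). Prediction under latent factor regression: Adaptive PCR, interpolating predictors and beyond. *Journal of Machine Learning Research*, 22. arXiv:2007.10050.

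Cai, T. T., Ma, Z., and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *The Annals of Statistics*, 41(6):3074–3110.

Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, 75(5):851–877.

Damle, A., Glas, S., Townsend, A., and Yu, A. (2024). How to reveal the rank of a matrix? arXiv:2405.04330.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46.

Drton, M., McCormack, A., and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

Ekvall, K. O. (2020). Joint likelihood-based principal components regression. arXiv:2004.14009, version of April 29, 2020.

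Ekvall, K. O. (2022). Targeted principal components regression. *Journal of Multivariate Analysis*, 190:104995. Theorem numbers refer to the revised arXiv:2004.14009.

Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

Gu, M. and Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4):848–869.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14(3):438–443.

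Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B*, 61(3):611–622.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pages 423–435. Springer.
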